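# PHASE TRANSITION OF THE CENTERED IMAGE COVARIANCE MATRIX UNDER GROWING HEIGHT AND NONLINEAR DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-dimensional principal component analysis (*2D*-PCA) extracts features from the covariance matrix of $n$ images of size $h\times p$. Its spectral phase transition has been described for fixed $h$, for $p$ proportional to $n$, and for a linear model with equicorrelated rows. We establish the transition without a linear model and without concentration of quadratic forms. The height, the width, the effective rank of an image and the number of spikes may all be polynomially larger than $n$. We locate the outliers, with an error of smaller order than the noise scale, and determine the signal components of their eigenvectors. We also show that subtracting the sample mean changes the threshold at first order, even when the population mean is zero. The proof adds the images one at a time under a moving matrix barrier.

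*Key words and phrases:* *2D*-PCA, image covariance matrix, phase transition, random matrix theory.

## 1. Introduction

Pixels of an image depend on each other through illumination, pose and texture, and these effects are seldom linear. Given images $W_1,\dots,W_n\in\mathbb R^{h\times p}$ with sample mean $\overline W$, the *2D*-PCA of Yang et al. (2004) uses the leading eigenvectors of

$$
G=\frac1N\sum_{i=1}^n(W_i-\overline W)^\top(W_i-\overline W),\qquad N=nh. \tag{1.1}
$$

A basic question is which population directions produce eigenvalues that separate from the noise.

Liu, Yang and Jiang (2026, Theorem 3) answer this question when $h$ is fixed and $p/n$ converges. After a rotation, their images have independent columns and block-equicorrelated rows. They require separated outlier locations, and they analyze (1.1) with $\overline W$ omitted. Their normalization differs from ours by the immaterial factor $n/(n-1)$.

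For vector data the transition goes back to Baik et al. (2005). It is known for separable matrices (Ding and Yang, 2021; Wang and Qin, 2026) and for independent vectors with concentrated quadratic forms (Wang et al., 2024). Fan et al. (2026) and Ma et al. (2026) prove local laws under such concentration. Deitmar (2026) gives deterministic equivalents for sums of separable matrices. Ben Arous et al. (2025) locate outliers of weighted Gaussian mixture covariances, and Montanari and Saeed (2026) characterize the edges of block Wishart matrices. The inequalities of Bandeira et al. (2024) apply to very general Gaussian matrices. Their extension to other laws (Brailovskaya and van Handel, 2024) requires small summands, whereas one summand of (1.1) can be comparable in norm to $G$. None of these results covers nonlinearly dependent summands that have both large norm and high rank.

Our contributions are as follows.

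1. We identify the bulk edge under size bounds and one delocalization condition on a single image. The images need not be identically distributed. The theory includes $p\asymp nh$ with $h\gg n$, as well as regimes with $p\ll nh$, where the transition occurs on a vanishing scale.
2. We prove the phase transition for eigenvalues and eigenvectors, with polynomial error bounds. The number of spikes may diverge, the outliers need not be separated from each other, and the signal may depend on the noise.
3. We treat the centered matrix (1.1) itself. Its outlier equation has an additional term, which vanishes in the model of Liu et al. (2026) but in general moves the threshold.

The proof builds on the barrier method of Batson et al. (2012), applied to random vectors by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018). Our barrier is a matrix, in the spirit of Lehner (1999). It moves so that the resolvent is nearly a martingale, as in the method of characteristics (von Soosten and Warzel, 2019). To handle high rank, we compare two nearby barriers and use the comparison to control a high power of the resolvent.

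Section 2 treats the bulk and Section 3 the spikes. Section 4 estimates the number of components, and Section 5 concludes. Proofs are in the Supplementary Materials below.

## 2. Bulk Phase: The Edge under Nonlinear Dependence

### 2.1 Model Formulation

Fix constants $L\ge1$, $c\in(0,1/2]$ and $a\ge0$. The dimensions and the laws of the images may depend on $n$. So may a noise scale $\sigma\in[n^{c-1/2},1]$ and a rank parameter $r\ge1$. In terms of the operator and Frobenius norms, put

$$
\|V\|_{(r)}=\max\{\|V\|,\ r^{-1/2}\|V\|_F\}.
$$

Eigenvalues $\lambda_k(\cdot)$ are listed in decreasing order. A common mean does not affect $G$ and is understood to have been removed. The following assumptions are imposed for all large $n$.

**Assumption 1.** The images are independent, $h,p\le n^L$, $\|\mathbb E W_i^\top W_i\|\le Lh$ and $\|\mathbb EW_i\|_{(r)}\le L\sigma\sqrt h$.

**Assumption 2.** Almost surely, $\|W_i\|_{(r)}\le L\sigma\sqrt N$.

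**Assumption 3.** For every deterministic matrix $V$ with $p$ rows and $\|V\|_{(r)}\le1$,

$$
\mathbb P\big(\|W_iV\|>n^{-c}\sigma\sqrt N\big)\le n^{-2-c-a}.
$$

These conditions are invariant under rotations of $\mathbb R^p$. We may therefore take the signal subspace to be spanned by the first $M<p$ coordinates. Write $W_i=(W_{i1},W_{i0})$, where $W_{i1}$ has $M$ columns, and index blocks of $p\times p$ matrices by $1$ and $0$ accordingly.

**Assumption 4.** $M\le r$ and $\|N^{-1}\sum_i\mathbb EW_{i1}^\top W_{i0}\|\le L\sigma$.

The last bound is automatic if $\sigma=1$, or if the signal subspace is spanned by eigenvectors of $\sum_i\mathbb EW_i^\top W_i$.

**Remark 1.** Unbounded centered images are handled by trimming. Replace $W_i$ by $W_i1_{\Omega_i}$, where $\Omega_i$ is any event determined by $W_i$ and $\max_i\mathbb P(\Omega_i^c)=o(1/n)$. Then $G$ is unchanged with probability tending to one. By the Cauchy–Schwarz inequality, the new means satisfy Assumption 1 if $\mathbb E\|W_i\|_F^2=O(r\sigma^2N)$. The deterministic quantities below then refer to the trimmed images.

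**Example 1** (Arbitrary row dependence). Let the images be centered, with $p=O(n)$ and $h\le n^L$. Suppose that $\mathbb E(\|W_iu\|^2/h)^q$ is bounded over unit vectors $u$ for some $q>2$, and that $\|W_i\|_F^2\le LN$ outside an event of probability $o(1/n)$. After trimming, Assumptions 1–3 hold with $\sigma=1$ and $r=n^b$, for any $0\le b<1-2/q$.

**Example 2** (High rank). Let the images be centered, and let $y^\top W_iu$ be uniformly sub-Gaussian over unit vectors $y,u$. Suppose that $p\le n^L$ and $n^bh\le p\le Lnh$ for some $b\in(0,1]$. After trimming, Assumptions 1–3 hold for every $a$, with $\sigma^2=\min(1,p/N)$ and $r=pn^{-b}$. Nothing else is required of the joint law of the pixels.

### 2.2 The Bulk Edge of G

For $z\in\mathbb C^+$, consider the system

$$
B(z)=\Big\{z-\frac1N\sum_i\mathbb E\,W_{i0}^\top Q_i(z)W_{i0}\Big\}^{-1},\qquad
Q_i(z)=\Big\{I_h-\frac1NW_{i0}B(z)W_{i0}^\top\Big\}^{-1}. \tag{2.1}
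$$

The matrix $Q_i$ is random and stays inside the expectation, as the scalar weights do in Marchenko and Pastur (1967).

**Lemma 1** (Bulk edge). *Under Assumptions 1–2, system (2.1) has a unique solution of the form $B(z)=\int(z-t)^{-1}\mathbf m(dt)$, where $\mathbf m$ is a positive semidefinite matrix measure on $[0,\infty)$ of total mass $I$. Put $\nu=\operatorname{tr}\mathbf m$ and $\lambda_+=\max\operatorname{supp}\nu$. Then $\lambda_+$ is bounded in terms of $L$, and (2.1) extends to real $x>\lambda_+$. Almost surely, $Q_i(x)$ is nonincreasing there and*

$$
I\preceq Q_i(x)\preceq \frac{x}{x-\lambda_+}I .
$$

The next assumption excludes an edge created by a negligible part of $\nu$. It is used only to show that eigenvalues stick to the edge.

**Assumption 5.** $r=o(p)$, and $\liminf_n p^{-1}\nu((\lambda_+-\delta\sigma,\infty))>0$ for every $\delta>0$.

**Theorem 1.** *Under Assumptions 1–4, for every $\delta>0$,*

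$$
\mathbb P\{\lambda_1(G_{00})\ge\lambda_++\delta\sigma\}=O(n^{-a-c/2}).
$$

*If Assumption 5 also holds and $k_n=o(p)$, then $\lambda_{k_n}(G_{00})=\lambda_++o_{\mathbb P}(\sigma)$.*

**Remark 2.** The exponent $2$ in Assumption 3 cannot be lowered. Take $h=\sigma=r=1$, $M=0$, $p=2^j-1$ and $n=\lfloor p/9\rfloor$. Draw the images uniformly from $O(p^2)$ sign vectors whose coordinates are unbiased and four-wise independent (Alon et al., 1986). The probability in Assumption 3 is at most $3n^{-2+4c}$, and $\lambda_+=(1+\sqrt{p/n})^2\to16$. Two images coincide with probability bounded away from zero. Testing $G$ in their direction gives $\lambda_1(G)\ge18-o_{\mathbb P}(1)$ on that event, because $\max_i|\overline WW_i^\top|/\sqrt p\to0$ in probability by a fourth-moment bound.

## 3. Spiked Phase: Phase Transition for the Centered Matrix

For $x>\lambda_+$, define the weighted covariance matrix

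$$
T(x)=\frac1N\Big\{\sum_i\mathbb EW_i^\top Q_iW_i-\Big(\sum_i\mathbb EQ_iW_i\Big)^{\!\top}\Big(\sum_i\mathbb EQ_i\Big)^{-1}\Big(\sum_i\mathbb EQ_iW_i\Big)\Big\}, \tag{3.1}
$$

where $Q_i=Q_i(x)$. Its reduction to the signal subspace is the $M\times M$ matrix

$$
S(x)=T_{11}(x)+T_{10}(x)\{x-T_{00}(x)\}^{-1}T_{01}(x). \tag{3.2}
$$

Put $\psi_k(x)=\lambda_k(S(x))/x$ for $k\le M$.

**Theorem 2** (Threshold criterion). *Under Assumptions 1–2, $S$ is well defined, continuous, positive semidefinite and nonincreasing on $(\lambda_+,\infty)$. The equation $\psi_k(x)=1$ has a root in this interval if and only if $\lim_{x\downarrow\lambda_+}\psi_k(x)>1$. The root is unique.*

Call $k$ *supercritical* in this case, and denote the root by $\theta_k$. For all other $k\le p$, set $\theta_k=\lambda_+$. Let $u_k\in\mathbb R^M$ consist of the first $M$ coordinates of a unit eigenvector of $G$ for $\lambda_k(G)$. The following is our main result.

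**Theorem 3** (Phase transition). *Suppose that Assumptions 1–4 hold. Fix $\delta\in(0,1]$ and put $x_\delta=\lambda_++\delta\sigma$. There is a constant $C$ such that (i) and (ii) hold with probability $1-O(n^{-a-c/4})$.*

*(i) Simultaneously for all $k\le p$,*

$$
\big|\max\{\lambda_k(G),x_\delta\}-\max\{\theta_k,x_\delta\}\big|\le C\sigma n^{-c/4}.
$$

*(ii) Simultaneously for all $k$ with $\theta_k\ge x_\delta$,*

$$
\|\{S(\theta_k)-\theta_k\}u_k\|\le C\sigma n^{-c/4},\qquad
\big|u_k^\top\{I-S'(\theta_k)\}u_k-1\big|\le Cn^{-c/8}.
$$

*(iii) If Assumption 5 also holds and $k_n=o(p)$, then $\max_{k\le k_n}|\lambda_k(G)-\theta_k|=o_{\mathbb P}(\sigma)$.*

*The same statements hold for the uncentered matrix $N^{-1}\sum_iW_i^\top W_i$ when the second term of (3.1) is deleted.*

For $a\ge1$, parts (i) and (ii) hold almost surely for all large $n$. If $\theta_k$ is a simple eigenvalue of $S(\theta_k)$, with unit eigenvector $e$ and a gap at least of order $\sigma$, then (ii) gives

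$$
u_k=\pm\{1-e^\top S'(\theta_k)e\}^{-1/2}e+O(n^{-c/8}).
$$

We next specialize to the model of Liu et al. (2026). Let the images be i.i.d., with independent centered columns. Let column $m$ have covariance $C_m$ for $m\le M$ and $d_m\Xi$ for $m>M$, where $\Xi$ is a correlation matrix. Replacing $W_{i0}BW_{i0}^\top$ in (2.1) by its expectation gives a diagonal $B$ and

$$
Q=(I+s_1\Xi)^{-1},\qquad s_1=-\frac1N\sum_{m>M}d_mB_{mm},\qquad S=\operatorname{diag}\big(h^{-1}\operatorname{tr}C_mQ\big)_{m\le M}. \tag{3.3}
$$

For block-equicorrelated $\Xi$, these are the equations in their Lemma 2 and Theorem 2.

**Corollary 1.** *In this model let $p=O(n)$, $h\le n^L$ and $M=O(1)$, with $\Xi$ arbitrary. Suppose that the entries have either*

*(A) bounded moments of some order larger than four, or*

*(B) bounded fourth moments and absolute values at most $n^{1/2-b}$, for some $b\in(0,1/2]$.*

*Then Theorem 3 holds for some $c>0$, with $\sigma=1$, $r=\max(M,1)$, and $\nu,\lambda_+,S$ taken from the averaged system. Parts (i) and (ii) hold with probability tending to one in case (A), and almost surely for all large $n$ in case (B).*

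Case (B) is the moment condition of Liu et al. (2026), with their bounded-support condition imposed on every column. Here $Q$ is deterministic, so the second term of (3.1) vanishes. This agrees with the substitution principle of Zheng et al. (2015). In general the term matters.

**Example 3** (Centering moves the threshold). Let $h=M=1$, $n=2(p-1)$, and

$$
W_i=\big(\sqrt\ell\,\zeta_i,\ 1_{\{\zeta_i=1\}}\sqrt n\,y_i^\top\big).
$$

Here $\ell>0$ is fixed, $\zeta_i$ is a uniform sign, and $y_i$ is an independent uniform unit vector. The images have mean zero and covariance $\operatorname{diag}(\ell,1,\dots,1)$, and they fall under Example 1.

System (2.1) gives $B=bI$ with $x=1/b+1/(1-b)$, so $\lambda_+=4$. The weight $Q_i$ equals $q=1/(1-b)$ or $1$ according to the sign, and $q\uparrow2$ as $x\downarrow4$. Hence

$$
S(x)=\ell\,\frac{2q}{q+1}\ \text{ with centering},\qquad S(x)=\ell\,\frac{q+1}2\ \text{ without centering}.
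$$

The thresholds are $\ell=3$ and $\ell=8/3$, respectively. For $8/3<\ell<3$, the uncentered matrix has an outlier and $G$ has none.

## 4. Determining the Number of *2D*-Principal Components

Let $K$ be the number of supercritical indices. Following the eigenvalue-difference rule of Onatski (2010), choose $M\le k_n=o(p)$ and set

$$
\widehat K=\max\{k\le k_n:\lambda_k(G)-\lambda_{k+1}(G)>t\sigma\},\qquad\max\emptyset=0.
$$

**Corollary 2.** *Suppose that Assumptions 1–5 hold, and that $\theta_K\ge\lambda_++c_0\sigma$ whenever $K\ge1$. Then $\mathbb P(\widehat K=K)\to1$ for each fixed $t\in(0,c_0)$.*

Indeed, by Theorem 3(iii), the gap at $K$ is at least $c_0\sigma-o_{\mathbb P}(\sigma)$, and all later gaps up to $k_n$ are uniformly $o_{\mathbb P}(\sigma)$.

## 5. Conclusion

The phase transition of *2D*-PCA is governed by the weighted covariance (3.1), also for nonlinearly dependent images of high rank. We have not optimized the error exponents or derived limiting distributions. Square images with nearly independent pixels have noise scale $n^{-1/2}$, just below the range of $\sigma$ treated here.

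## Supplementary Materials

### S1. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** We use the iteration scheme of Hachem et al. (2007). Write $\eta=\operatorname{Im}z$ and $\operatorname{Im}A=(A-A^*)/(2\mathrm i)$. Let $F_z(B)$ be the right side of the first equation in (2.1), with $Q_i$ given by the second.

Suppose that $\operatorname{Im}B\preceq0$ and $\operatorname{Im}(zB)\preceq0$. Then $\operatorname{Im}\{z(I-W_{i0}BW_{i0}^\top/N)\}\succeq\eta I$. So $Q_i$ exists, with $\|Q_i\|\le|z|/\eta$, $\operatorname{Im}(Q_i/z)\preceq0$ and $\operatorname{Im}Q_i\preceq0$. Consequently $F_z(B)$ satisfies the same two sign conditions as $B$, and $\|F_z(B)\|\le1/\eta$.

On the ball $\|B\|\le1/(2L^2)$ we have $\|Q_i\|\le2$. There the matrix $N^{-1}\sum_i\mathbb EW_{i0}^\top Q_iW_{i0}$ is bounded by $2L$ and is $4L^3$-Lipschitz in $B$. Thus $F_z$ is a contraction of this ball for all complex $|z|\ge z_0(L)$.

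The iterates started at $0$ converge for these $z$, and by Vitali's theorem on all of $\mathbb C^+$. The limit solves (2.1), is real symmetric for real $|z|>z_0$, and satisfies $zB(z)\to I$ at infinity. The Nevanlinna representation gives $\mathbf m$, supported in $[-z_0,z_0]$. The sign of $\operatorname{Im}(zB)$ and Stieltjes inversion exclude negative support. Any other solution of the stated form lies in the ball for large $\eta$, which proves uniqueness.

In the same way, $Q_i(z)/z=\int(z-t)^{-1}\mathbf n_i(dt)$ for a random matrix measure $\mathbf n_i$ on $[0,z_0]$ of mass $I$. Taking traces in (2.1) gives

$$
\operatorname{tr}(zB-I)=\sum_i\mathbb E\operatorname{tr}(Q_i-I),
\qquad\text{hence}\qquad
t\,\nu(dt)=\sum_i\mathbb E\,t\operatorname{tr}\mathbf n_i(dt).
$$

So $\mathbf n_i$ is almost surely carried by $[0,\lambda_+]$. The remaining assertions follow from $Q_i(x)=\int x(x-t)^{-1}\mathbf n_i(dt)$ and dominated convergence. ∎

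**Proof of Theorem 2.** For $v\in\mathbb R^p$,

$$
v^\top T(x)v=\min_{y\in\mathbb R^h}\frac1N\sum_i\mathbb E(W_iv-y)^\top Q_i(x)(W_iv-y).
$$

Hence $T$ is positive semidefinite and nonincreasing, and $x-T_{00}(x)\succeq B(x)^{-1}\succ0$. Next, $u^\top S(x)u$ is the maximum of $v^\top T(x)v-x\|v_0\|^2$ over $v=(u,v_0)$. So $S$ inherits both properties. The continuous function $\lambda_k(S(x))-x$ is therefore strictly decreasing and tends to $-\infty$, which gives the criterion. ∎

We record a consequence, valid for all $k\le M$ and $x>\lambda_+$:

$$
\lambda_k(S(x))\le\theta_k\ \text{ if }x\ge\theta_k,\qquad
\lambda_k(S(x))\ge\theta_k\ \text{ if }x\le\theta_k. \tag{S.1}
$$

### S2. Rescaling and Deterministic Estimates

From now on, divide $G,T,S,x,\lambda_+$ and $\theta_k$ by $\sigma$, multiply $B$ by $\sigma$, and rescale $\nu$ accordingly. We keep the same symbols. Put

$$
X_i=\frac{W_i}{\sqrt{N\sigma}},\qquad \varepsilon=n^{-c},\qquad \pi=\varepsilon n^{-2-a},\qquad \omega=\frac1{x-\lambda_+}.
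$$

Note that $(n\sigma^2)^{-1}\le\varepsilon^2$. Throughout, $x\ge\lambda_++\delta$, $n$ is large, and constants depend only on $L,c,a,\delta$.

The proofs use only the following properties of the weights.

* **(P1)** $Q_i\succeq I$, $\ \|Q_i-I\|_{(r)}\le C\sigma$, $\ -C\sigma\omega^2I\preceq Q_i'\preceq0$ and $\|Q_i''\|\le C\sigma$.
* **(P2)** $B=(x-\sum_i\mathbb EX_{i0}^\top Q_iX_{i0})^{-1}$ satisfies $0\prec B\preceq C\omega I$.
* **(P3)** For each $x$, $\ \mathbb P(\|X_{i0}BX_{i0}^\top-I+Q_i^{-1}\|>C\varepsilon\sigma)\le Cn\pi$.

For the solution of (2.1), (P2) follows from Lemma 1, and the norm in (P3) is zero. For (P1), we first check that $\|Q_i\|\le C$. If $\sigma\le\delta/(2L^2)$, then $\|X_{i0}BX_{i0}^\top\|\le1/2$. Otherwise the rescaled $\lambda_+$ is bounded and Lemma 1 applies. Now (P1) follows from the integral representation of $B$ and the identities

$$
Q_i-I=Q_iX_{i0}BX_{i0}^\top,\qquad Q_i'=Q_iX_{i0}B'X_{i0}^\top Q_i .
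$$

To represent centering, adjoin $h$ columns, indexed by the block label $2$:

$$
Y_i=\big((n\sigma)^{-1/2}I_h,\ X_{i1},\ X_{i0}\big),\qquad \widetilde G=\sum_iY_i^\top Y_i,
$$

$$
E_i(x)=\mathbb EY_i^\top Q_i(x)Y_i,\qquad \widetilde T=\sum_iE_i .
$$

Write $\alpha=\{2,1\}$ and $\beta=\{1,0\}$ for unions of blocks. Eliminating block $2$ by a Schur complement turns $\widetilde G$ into $G$ and $\widetilde T$ into $T$. We have

$$
\|Y_i\|\le(L+1)\sqrt\sigma,\qquad \|\mathbb EY_i^\top Y_i\|+\|E_i\|\le\frac C{n\sigma},\qquad
\|\widetilde T'\|\le C\omega^2,\qquad\|\widetilde T''\|\le C. \tag{S.2}
$$

For $y\in\mathbb R^h$, the Cauchy–Schwarz inequality gives

$$
\|\mathbb EX_i^\top(Q_i-I)y\|^2\le\frac L{n\sigma}\,\mathbb E\|(Q_i-I)y\|^2 .
$$

Take the supremum over unit vectors $y$, and separately the sum over an orthonormal basis. Together with $\|\mathbb EX_i\|_{(r)}\le L\sqrt{\sigma/n}$, this proves the first of the bounds

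$$
\|(E_i)_{\beta2}\|_{(r)}\le C/n,\qquad \|\widetilde T_{01}\|_{(r)}\le C. \tag{S.3}
$$

The second follows from Assumption 4, (P1) and $\operatorname{rank}\widetilde T_{01}\le r$.

Since $\widetilde T_{22}\succeq I$, these bounds give $\|T_{01}\|\le C$, $\|T'\|\le C\omega^2$ and $\|T''\|\le C$. Also $(x-T_{00})^{-1}\preceq B$. Differentiating (3.2) yields

$$
\|S'\|\le C\omega^2,\qquad\|S''\|\le C. \tag{S.4}
$$

Call a matrix $V$ with $h+p$ rows and at most $h+p$ columns a *probe* if $\|V\|\le1$ and its rows in $\beta$ have Frobenius norm at most $\sqrt r$. By Assumption 3, every deterministic probe satisfies

$$
\mathbb P(\|Y_iV\|>2\varepsilon\sqrt\sigma)\le\pi. \tag{S.5}
$$

By Assumption 2, $V_i=Y_i^\top/\{(L+1)\sqrt\sigma\}$ is itself a probe.

### S3. The Moving Barrier

Define

$$
S_*=\widetilde T_{\alpha\alpha}+\widetilde T_{\alpha0}B\widetilde T_{0\alpha},\qquad
\widehat S_*=\widetilde G_{\alpha\alpha}+\widetilde G_{\alpha0}(x-\widetilde G_{00})^{-1}\widetilde G_{0\alpha}.
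$$

**Proposition S1.** *For each $x\ge\lambda_++\delta$, with probability at least $1-C\sqrt\varepsilon\,n^{-a}$,*

$$
\widetilde G_{00}\prec xI\qquad\text{and}\qquad\|\widehat S_*(x)-S_*(x)\|\le C\varepsilon^{1/4}.
$$

*Moreover, $p^{-1}\{\operatorname{tr}(x-\widetilde G_{00})^{-1}-\operatorname{tr}B(x)\}\to0$ in probability.*

We use two published inequalities for martingales $(\mathcal M_m)$ started at zero.

* (Tropp, 2011.) Suppose that the martingale consists of symmetric $d\times d$ matrices, its increments have norm at most $\rho$, and its predictable quadratic variation has norm at most $v$. Then $\mathbb P(\max_m\|\mathcal M_m\|\ge t)\le2d\exp\{-t^2/(2v+2\rho t/3)\}$.
* (Pinelis, 1994.) Suppose that it takes values in a Hilbert space and its increments are bounded by constants $\rho_m$. Then $\mathbb P(\max_m\|\mathcal M_m\|\ge t)\le2\exp\{-t^2/(2\sum_m\rho_m^2)\}$.

We also need an elementary trace bound.

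**Lemma S1.** *Let $P,D\succeq0$, and let $t_1,\dots,t_l$ be nonnegative integers with sum $t$. Then*

$$
|\operatorname{tr}(P^{t_1}D\cdots P^{t_l}D)|\le\|D\|^{l-1}\operatorname{tr}(P^tD).
$$

*Proof.* We may assume that $\|D\|=1$ and $t>0$. For $A\succeq0$ and $q\ge1$, Jensen's inequality in an eigenbasis of $D^{1/2}AD^{1/2}$ gives $\operatorname{tr}(D^{1/2}AD^{1/2})^q\le\operatorname{tr}(A^qD)$. So $D^{1/2}P^{t_j}D^{1/2}$ has Schatten $(t/t_j)$-norm at most $\{\operatorname{tr}(P^tD)\}^{t_j/t}$. Apply Hölder's inequality to the product of these matrices. ∎

**Proof of Proposition S1.** Put

$$
\tau=\varepsilon^{1/8},\qquad\Lambda=1/\tau,\qquad\gamma_m=\varepsilon^{1/4}e^{C_1m/n}.
$$

The constant $C_1$ is chosen in Step 4. For large $n$ we have $\gamma_n\le\tau$. The constants in Steps 1–4 do not depend on $C_1$.

*Step 1: two initial barriers.* Let $Z=(S_*(x)+I)\oplus xI$ with respect to the blocks $\alpha$ and $0$. For $j=0,1$, put

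$$
Q_i^{(j)}=Q_i(x+j\tau),\qquad E_i^{(j)}=E_i(x+j\tau),\qquad H_0^{(j)}=Z+j\tau I-\sum_iE_i^{(j)} .
$$

A statement without a superscript refers to both values of $j$. By (P1) and (S.2),

$$
\tau I\preceq H_0^{(1)}-H_0^{(0)}\preceq C\tau I.
$$

The $00$ block of $H_0^{(j)}$ is $B(x+j\tau)^{-1}$. Its Schur complement is $I$ for $j=0$, and hence is at least $I$ for $j=1$. Thus $H_0\succ0$, and $R_0=H_0^{-1}$ has the form

$$
R_0=(0\oplus B)+\Gamma J\Gamma^\top,\qquad
\Gamma=\begin{pmatrix}I\\B\widetilde T_{0\alpha}\end{pmatrix},\qquad 0\prec J\preceq I,\qquad J^{(0)}=I.
$$

Here $B$ and $\widetilde T$ are evaluated at $x+j\tau$. By (S.3), $\Gamma/C$ is a probe. It follows that

$$
\|R_0\|\le C,\qquad\|R_0^{(0)}-R_0^{(1)}\|\le C\tau. \tag{S.6}
$$

By (S.5) and (P3), for a suitable $C_0$ and each $m$, the bound

$$
\|Y_mR_0Y_m^\top-I+Q_m^{-1}\|\le C_0\varepsilon\sigma \tag{S.7}
$$

fails with probability at most $Cn\pi$.

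*Step 2: the stopped process.* We construct positive definite matrices $H_m$ recursively. Write $R_m=H_m^{-1}$ and

$$
\Delta_m(V)=\max_{j=0,1}\|V^\top(R_m^{(j)}-R_0^{(j)})V\|.
$$

Let $\mathbb E_m$ denote expectation given the first $m$ images. Declare step $0$ *active*, and put $\chi_0=1$.

Suppose that step $m-1$ is active. Let $\chi_m$ be the indicator that (S.7) holds and $\Delta_{m-1}(V_m)\le\gamma_{m-1}$. Put $b_m=\mathbb E_{m-1}(1-\chi_m)$. Declare step $m$ active if

$$
\chi_{m-1}=1,\quad \|R_{m-1}^{(0)}\|\le\Lambda,\quad
\Big\|(n\sigma)^{-1/2}\sum_{i<m}X_i\Big\|_F\le\Lambda\sqrt r,\quad
\sum_{l\le m}b_l\le\sqrt\varepsilon. \tag{S.8}
$$

This event is determined by the first $m-1$ images. At an active step, set

$$
H_m=H_{m-1}+E_m-\chi_mY_m^\top Y_m .
$$

From the first inactive step on, all steps are inactive and $H_m=H_{m-1}$. If all steps are active and $\chi_n=1$, then $H_n^{(0)}=Z-\widetilde G$.

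*Step 3: estimates at an active step $m$.* Assume inductively that $H_{m-1}\succ0$. By (P1),

$$
H_{m-1}^{(1)}-H_{m-1}^{(0)}=\tau I+\sum_{i\ge m}(E_i^{(0)}-E_i^{(1)})\succeq\tau I.
$$

In particular $\|R_{m-1}^{(1)}\|\le\Lambda$. Omitting the index $m-1$, we obtain

$$
R^{(0)}-R^{(1)}\succeq R^{(0)}-(H^{(0)}+\tau)^{-1}\succeq\tfrac\tau2(R^{(0)})^2,
$$

$$
R^{(0)}-R^{(1)}\succeq(H^{(1)}-\tau)^{-1}-R^{(1)}\succeq\tau(R^{(1)})^2 .
$$

With (S.6), these give $\|R_{m-1}V\|^2\le C+4\Delta_{m-1}(V)/\tau$ for every probe $V$.

Let $P_m=(H_{m-1}+E_m)^{-1}\preceq R_{m-1}$. We have $P_m=(I-P_mE_m)R_{m-1}$ and $\|P_mE_m\|\le C\Lambda\varepsilon^2\le1$. Hence, for every probe $V$,

$$
\Delta_{m-1}(V)\le\gamma_{m-1}\quad\Longrightarrow\quad\|P_mV\|\le C. \tag{S.9}
$$

Next, since all earlier indicators equal one,

$$
P_m^{-1}=Z+j\tau I-\sum_{i>m}E_i-\sum_{i<m}Y_i^\top Y_i .
$$

By (S.3) and (S.8), its $\beta2$ block has Frobenius norm at most $C\Lambda\sqrt r$. Apply the identity $(A^{-1})_{\beta2}=-A_{\beta\beta}^{-1}A_{\beta2}(A^{-1})_{22}$ to $A=P_m^{-1}\succeq\Lambda^{-1}I$. This gives $\|(P_m)_{\beta2}\|_F\le C\Lambda^3\sqrt r$. Therefore

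$$
P_mV/(C\Lambda^3)\text{ is a probe whenever }V\text{ is a probe}. \tag{S.10}
$$

Suppose that $\chi_m=1$. Since $\|P_m-R_{m-1}\|\le C\Lambda^2\varepsilon^2$, the definition of $\chi_m$ shows that $I-Y_mP_mY_m^\top$ is within $C\sigma\gamma_m$ of $Q_m^{-1}$. It is therefore positive definite, and so is $H_m$. Its inverse $\widehat Q_m$ satisfies

$$
\|\widehat Q_m-Q_m\|\le C\sigma\gamma_m. \tag{S.11}
$$

Put $K_m=Y_m^\top\widehat Q_mY_m$ in this case. If $\chi_m=0$, put $K_m=0$; then $H_m\succ0$ is immediate. In both cases, the Woodbury and resolvent identities give

$$
R_m=P_m+P_mK_mP_m,\qquad R_{m-1}=P_m+P_m(E_m+\Theta_m)P_m, \tag{S.12}
$$

where $\Theta_m=E_mR_{m-1}E_m\succeq0$ and $\|\Theta_m\|\le C\Lambda\varepsilon^2/n$. From (S.2) and (S.11),

$$
\mathbb E_{m-1}K_m\preceq E_m+\frac{C\gamma_m}nI,\qquad
\|\mathbb E_{m-1}K_m-E_m\|\le C\Big(\frac{\gamma_m}n+b_m\Big). \tag{S.13}
$$

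*Step 4: a fixed probe.* We claim that every deterministic probe $V$ satisfies

$$
\mathbb P\{\Delta_m(V)>\gamma_m\text{ at some active step }m\}\le Cn\pi. \tag{S.14}
$$

Put $\xi_m=V^\top P_mK_mP_mV\succeq0$ at active steps, and $\xi_m=0$ otherwise. Let $\xi_m'$ be $\xi_m$ multiplied by the indicator of $\|Y_mP_mV\|\le2C\Lambda^3\varepsilon\sqrt\sigma$, with $C$ from (S.10).

The matrix $P_m$ depends only on earlier images. By (S.5), $\xi_m\ne\xi_m'$ therefore has conditional probability at most $\pi$. Moreover,

$$
\|\xi_m'\|\le C\Lambda^6\varepsilon^2\sigma,\qquad
\|\mathbb E_{m-1}\xi_m'\|\le\frac{C\Lambda^2}{n\sigma},\qquad
\|\mathbb E_{m-1}(\xi_m-\xi'_m)\|\le C\Lambda^2\pi .
$$

Because $\xi_m'\succeq0$, the first two bounds imply

$$
\Big\|\sum_m\mathbb E_{m-1}(\xi_m')^2\Big\|\le C\Lambda^8\varepsilon^2=C\varepsilon.
$$

Apply Tropp's inequality with $t=\sqrt\varepsilon\log n$. As $h+p\le2n^L$, its bound decays faster than any power of $n$. So, outside an event of probability $Cn\pi$, for both $j$,

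$$
\max_m\Big\|\sum_{l\le m}(\xi_l-\mathbb E_{l-1}\xi_l)\Big\|\le2\sqrt\varepsilon\log n .
$$

Work outside that event. Suppose that step $m$ is active and that $\Delta_l(V)\le\gamma_l$ for all $l<m$. By (S.9), $\|P_lV\|\le C$ for all $l\le m$. Summing the increments given by (S.12), and using (S.13) and (S.8), we get

$$
\Delta_m(V)\le C\sqrt\varepsilon\log n+\frac{C_2}n\sum_{l\le m}\gamma_l .
$$

Choose $C_1=4C_2$. For large $n$, each term on the right is at most $\gamma_m/2$. Induction on $m$ proves (S.14).

The probe $V_m$ is independent of the first $m-1$ images. Conditioning on it, and using (S.14) and (S.7), gives

$$
\mathbb E\big[b_m1_{\{m-1\text{ active}\}}\big]=\mathbb P(m-1\text{ active},\ \chi_m=0)\le Cn\pi. \tag{S.15}
$$

*Step 5: the norm of the resolvent.* Take $j=0$ and fix an integer $k\ge2$. At an active step write $P=P_m$ and $D=PK_mP$. Applying (S.9) to $V_m$ when $\chi_m=1$ shows that $\|D\|\le C\sigma$.

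Expand $(P+D)^k$. By Lemma S1, a word with $l\ge2$ factors $D$ has trace at most $C_k\sigma\operatorname{tr}(P^{k-l+2}K_m)$. Thus

$$
\operatorname{tr}R_m^k\le\operatorname{tr}P^k+k\operatorname{tr}(P^{k+1}K_m)+C_k\sigma\operatorname{tr}\{(I+P^k)K_m\}.
$$

Convexity of $A\mapsto\operatorname{tr}A^k$ on positive matrices and (S.12) give

$$
\operatorname{tr}R_{m-1}^k\ge\operatorname{tr}P^k+k\operatorname{tr}(P^{k+1}E_m).
$$

Subtract and take conditional expectations. By (S.13) and $\Lambda\gamma_m\le1$, the terms containing $P^{k+1}$ contribute at most $C_k\operatorname{tr}P^k/n$. Also $\sigma\|\mathbb E_{m-1}K_m\|\le C/n$. Hence $\Phi_m=\operatorname{tr}(I+R_m^k)$ satisfies

$$
\mathbb E_{m-1}\Phi_m\le(1+C_k/n)\Phi_{m-1}.
$$

This holds trivially at inactive steps. The maximal inequality for nonnegative supermartingales now gives

$$
\mathbb P\big(\max_m\|R_m^{(0)}\|>\Lambda\big)\le C_k(h+p)\Lambda^{-k}\le n^{-a-1}, \tag{S.16}
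$$

provided that $k$ is fixed with $ck/8>L+a+1$.

*Step 6: conclusion.* We bound the probability of each way in which the process can stop.

* By (S.15), some $\chi_m$ vanishes with probability at most $Cn^2\pi$.
* The second condition in (S.8) is covered by (S.16).
* The partial sums in the third condition have means of Frobenius norm at most $L\sqrt r$. Their centered increments have norm at most $2L\sqrt{r/n}$. By Pinelis's inequality, the condition fails with probability at most $2e^{-\Lambda^2/C}$.
* By (S.15) and Markov's inequality, the fourth condition fails with probability at most $Cn^2\pi/\sqrt\varepsilon$.

Since $n^2\pi=\varepsilon n^{-a}$, with probability at least $1-C\sqrt\varepsilon\,n^{-a}$ all steps are active and

$$
H_n^{(0)}=Z-\widetilde G\succeq\Lambda^{-1}I .
$$

In particular $\widetilde G_{00}\prec xI$. The inclusion of the block $\alpha$ is a probe, because $M\le r$. For this probe, (S.14) reads

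$$
\|(S_*+I-\widehat S_*)^{-1}-I\|\le\gamma_n,
$$

which proves the first assertion.

For the second, run the same argument with blocks $2$ and $1$ deleted, so that $Y_i=X_{i0}$ and $Z=xI$. Then $R_0^{(0)}=B(x)$, and $R_n^{(0)}=(x-\widetilde G_{00})^{-1}$ on the event just described. Coordinate vectors are probes. By (S.14), each diagonal entry of $R_n^{(0)}-R_0^{(0)}$, restricted to this event, has expected absolute value at most $\gamma_n+C\Lambda n\pi\to0$. Averaging over the entries finishes the proof. ∎

### S4. Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Since $G_{00}\preceq\widetilde G_{00}$, the upper bound follows from Proposition S1.

The functions $y\mapsto(t-y)^{-1}$, $t\ge2$, span a dense subspace of $C_0((-\infty,1])$. Indeed, a finite signed measure that annihilates them has zero Stieltjes transform. Proposition S1 therefore gives, for every continuous $f$ of compact support,

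$$
\frac1p\Big\{\operatorname{tr}f(\widetilde G_{00}-\lambda_+)-\int f(y-\lambda_+)\,\nu(dy)\Big\}\to0\quad\text{in probability}.
$$

By Assumption 5, there is $c_\delta>0$ such that at least $c_\delta p$ eigenvalues of $\widetilde G_{00}$ exceed $\lambda_+-2\delta$, with probability tending to one.

The positive semidefinite matrix $\widetilde G_{00}-G_{00}$ has trace $n^{-1}\|\sum_iX_{i0}\|_F^2=O_{\mathbb P}(\sigma r)=o_{\mathbb P}(p)$. So it has only $o_{\mathbb P}(p)$ eigenvalues above $\delta$. Weyl's inequality gives $\lambda_{k_n}(G_{00})\ge\lambda_+-3\delta$ with probability tending to one. As $\delta$ is arbitrary, the proof is complete. ∎

**Proof of Theorem 3.** Put $\gamma=\varepsilon^{1/4}$ and

$$
\widehat S(x)=G_{11}+G_{10}(x-G_{00})^{-1}G_{01}.
$$

The blocks $2$ and $0$ of $\widetilde G-(0\oplus xI)$ can be eliminated in either order. Hence

$$
\widehat S=(\widehat S_*)_{11}-(\widehat S_*)_{12}(\widehat S_*)_{22}^{-1}(\widehat S_*)_{21},
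$$

and the same formula expresses $S$ through $S_*$. Both $22$ blocks are at least $I$, and $\|(S_*)_{12}\|\le C$ by (S.3). Thus $\|\widehat S(x)-S(x)\|\le C\gamma$ on the event of Proposition S1.

Let $\mathcal J=[\lambda_++\delta,\theta_1+2]$. Choose a grid of $O(1/\gamma)$ points of $\mathcal J$, including both endpoints, whose values of $\omega$ have spacing at most $\gamma$. With probability $1-O(\gamma n^{-a})$, Proposition S1 applies at all grid points. By (S.4), $S$ varies by at most $C\gamma$ between neighboring points. Since $\widehat S$ is nonincreasing, it follows that

$$
\sup_{\mathcal J}\|\widehat S-S\|\le C_3\gamma,\qquad\lambda_1(G_{00})<\lambda_++\delta. \tag{S.17}
$$

(i) For $k>M$, interlacing gives $\lambda_k(G)\le\lambda_1(G_{00})$, which suffices. For $k\le M$ and $x\in\mathcal J$, the inertia formula for Schur complements shows that

$$
\lambda_k(G)>x\iff\lambda_k(\widehat S(x))>x .
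$$

Take $x=\max(\theta_k+C_3\gamma,\lambda_++\delta)$. Then (S.1) and (S.17) give $\lambda_k(G)\le x$. If $x=\theta_k-2C_3\gamma$ belongs to $\mathcal J$, they give $\lambda_k(G)>x$. If it does not, the required lower bound is trivial.

(ii) Apply the preceding argument with $\delta/4$ in place of $\delta$. Each quadratic form of $\widehat S$ is convex, so its derivative lies between its backward and forward difference quotients. Use the step $\sqrt\gamma$, together with (S.4) and (S.17). This yields $\|\widehat S'-S'\|\le C\sqrt\gamma$ on $[\lambda_++\delta/2,\theta_1+1]$.

If $\theta_k\ge\lambda_++\delta$, then $\lambda=\lambda_k(G)$ lies in this interval and $|\lambda-\theta_k|\le C\gamma$. Block $0$ of the eigenvector equals $(\lambda-G_{00})^{-1}G_{01}u_k$. The eigenvalue equation and the normalization therefore read

$$
\widehat S(\lambda)u_k=\lambda u_k,\qquad u_k^\top\{I-\widehat S'(\lambda)\}u_k=1 .
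$$

Replacing $\widehat S$ by $S$, and then $\lambda$ by $\theta_k$, proves (ii).

(iii) By interlacing and Theorem 1, $\lambda_{k_n}(G)\ge\lambda_+-o_{\mathbb P}(1)$. Combine this with (i), in which $\delta$ is arbitrary.

For the uncentered matrix $\widetilde G_{\beta\beta}$, use $(\widehat S_*)_{11}$, $(S_*)_{11}$ and $\widetilde G_{00}$ in place of $\widehat S$, $S$ and $G_{00}$. Multiplying by $\sigma$ returns all statements to the original units. ∎

### S5. Proofs for Examples 1–2 and Corollary 1

**Example 1.** The singular value decomposition of $V$ and Minkowski's inequality give $\mathbb E\|W_iV\|_F^{2q}\le C(rh)^q$. So the probability in Assumption 3 is at most $Cn^{(b+2c-1)q}$. This is at most $n^{-2-c}$ for small $c$. Assumptions 1–2 follow from Remark 1.

**Example 2.** By a standard net argument, the restriction of $W_i$ to a fixed $k$-dimensional subspace has norm at most $C\sqrt{h+k}$, except with probability $e^{-(h+k)}$. Trim to $\|W_i\|\le C\sqrt p$. Assumption 2 follows because $h\le r$, and Assumption 1 follows from Remark 1.

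Given $V$, split off its $k=\lceil rn^{b/2}\rceil$ leading singular directions. The remainder has norm at most $n^{-b/4}$. Thus $\|W_iV\|\le C\sqrt p\,n^{-b/4}$, except with probability $\exp(-n^{b/2})$. Assumption 3 follows for any $c<b/4$.

**Proof of Corollary 1.** The proof of Lemma 1, including its trace identity, applies unchanged to the averaged system. Its solution satisfies (P1) and (P2), since $\mathbb E\|X_i\|_F^2\le C$.

Let $D$ be a bounded deterministic diagonal matrix and $u$ a unit vector. In case (A), let $2q>4$ be the order of the bounded moments. Rosenthal's inequality for sums over the independent columns, in its scalar and Hilbert space forms, gives

$$
\mathbb E\|X_iu\|^{2q}\le Cn^{-q},\qquad
\mathbb E\|X_{i0}DX_{i0}^\top-\mathbb EX_{i0}DX_{i0}^\top\|_F^q\le Cn^{-q/2}.
$$

In case (B), the corresponding bounds are $C_qn^{-2bq}$ and $C_q(n^{-q/2}+n^{1-2bq})$, for every $q\ge2$. In both cases, the second bound also holds for $\|X_i\|_F^2-\mathbb E\|X_i\|_F^2$.

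Trim to $\|X_i\|_F\le C$. This removes an event of probability $o(1/n)$, which in case (B) is smaller than every power of $n$. For small $c$, the first moment bound gives Assumption 3. The second, with $D=B(x)$, gives (P3). We may take $a=0$ in case (A) and $a=1$ in case (B).

Keep the deterministic $Q$ of (3.3) for the trimmed images. The variables $n\|X_iu\|^2$ have bounded second moments. By the Cauchy–Schwarz inequality, trimming therefore changes $\widetilde T$ and $\widetilde T'$ by $O(n^{-1/2})$. It changes $B$, $S$ and $S'$ by the same order, so (P1)–(P3) persist. Sections S2–S4 now apply, and these changes are absorbed in their error terms. In case (B), the Borel–Cantelli lemma gives the almost sure statement. ∎
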